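# WHEN UNINFORMATIVE DATA DEFEAT APPROXIMATE BAYESIAN INFERENCE: SHARP CONSISTENCY CONDITIONS FOR UNBOUNDED THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Moment matching is a standard way to learn a normal mean from binary comparisons with thresholds. We ask whether it can be made inconsistent by extra observations that are truthful and correctly modeled. It can, and we determine exactly when. Suppose that the thresholds are bounded at times $n_1<n_2<\cdots$. Consistency survives every choice of the other thresholds if and only if $\sum_k 1/(k\sqrt{\log n_k})=\infty$. It survives every statistically negligible choice if and only if $\sum_k 1/\sqrt{\log n_k}=\infty$; otherwise, one such choice makes the limit wrong with probability one for every prior and every true mean. We also prove a rearrangement theorem: the exact posterior is consistent if and only if moment matching is consistent for some ordering of the data, and an explicit series decides whether all orderings work. The proofs rest on a supermartingale that is valid for arbitrary adaptive thresholds and requires no projection.

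## 1 INTRODUCTION

We study sequential learning of a population mean when each sample is seen only through its comparison with a threshold, such as a dose or a posted price. The posterior is not conjugate, so it is common to replace it after every observation by the normal distribution with the same mean and variance. This procedure is known as moment matching or assumed density filtering (Opper 1998, Minka 2001). We call it *the filter*.

Chen and Ryzhov (2016) interpreted the filter as stochastic approximation (SA). They proved that a projected version is consistent when the thresholds are deterministic and bounded, and developed the approach further in Chen and Ryzhov (2020). Boundedness looks like a technical convenience, and their own numerical example uses thresholds that grow linearly. A remote threshold yields an almost certain outcome, so one expects the filter simply to learn nothing from it. Can such observations do harm? We give three answers.

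- **Inserting data.** If the thresholds are bounded at times $n_k$, the filter is consistent whatever the other thresholds are exactly when $\sum_k 1/(k\sqrt{\log n_k})=\infty$. Thus $n_k\approx k^{\log k}$ is frequent enough, while $n_k\approx k^{(\log k)^{1.01}}$ is not. The exact posterior only needs infinitely many such times.
- **Inserting negligible data.** Observations that cannot, even collectively, rule out any value of the mean are able to destroy consistency exactly when $\sum_k1/\sqrt{\log n_k}<\infty$. They can then do so with probability one.
- **Reordering data.** Whenever the mean can be learned at all, the filter learns it in some order. For thresholds such as $\sqrt{\log n}$, the natural order succeeds and another order fails almost surely at every value of the mean.

Besides the two papers of Chen and Ryzhov, the closest work is Chakraborty, Das, and Magdon-Ismail (2011). They analyze the filter with each threshold placed at the current estimate, and observe that a moment-matched normal can be too concentrated. Zhang, Zhao, and Guo (2021) prove consistency of a projected quasi-Newton method for binary data under weak excitation, with adaptive but bounded thresholds. Lee et al. (2026) prove a Bernstein–von Mises theorem for a related one-pass normal approximation, assuming a warm start and linearly growing information. That the filter's output depends on the order of the data is well known (Minka 2001). To our knowledge, no necessary and sufficient condition for its consistency with unbounded thresholds has been given, and order has not been shown to decide consistency in this model.

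Section 2 describes the filter and an example of failure. Section 3 develops a convergence theory for arbitrary thresholds. Section 4 derives the results above, and Section 5 concludes.

## 2 MOTIVATING EXAMPLE: CERTAINTY WITHOUT INFORMATION

We choose units so that the known sampling variance is 1. Let $(Y_n)$ be adapted to a filtration $(\mathscr F_n)$, with $Y_{n+1}\sim\mathcal N(\theta,1)$ independent of $\mathscr F_n$. The mean $\theta$ is fixed. The threshold $b_n$ is $\mathscr F_n$-measurable, and we observe $B_{n+1}=1_{\{Y_{n+1}<b_n\}}$. The sequence $(b_n)$ is the *design*.

The belief at time $n$ is $\mathcal N(\mu_n,v_n)$, and $\tau_n=1/v_n$ is its precision. Write $\Delta x_n=x_{n+1}-x_n$ and
$$s_n=\sqrt{1+v_n},\qquad p_n=\frac{b_n-\mu_n}{s_n},\qquad \varepsilon_n=2B_{n+1}-1,\qquad z_n=\varepsilon_np_n .$$
Let $\phi,\Phi$ be the standard normal density and distribution function, and put $h=\phi/\Phi$ and $w(x)=h(x)(h(x)+x)$. Equations (1)–(2) of Chen and Ryzhov (2016) become
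$$\Delta\mu_n=-\varepsilon_n\frac{v_n}{s_n}h(z_n),\qquad \Delta v_n=-\frac{v_n^2}{s_n^2}w(z_n).\tag{1}$$
We use (1) without projection. The filter is *consistent* if $\mu_n\to\theta$ almost surely for every $\theta$ and every prior $(\mu_0,v_0)$ with $v_0>0$.

For deterministic thresholds indexed by a set $S$, define
$$\Theta(S)=\Big\{x\in\mathbb R:\ \sum_{n\in S}\Phi(-|b_n-x|)<\infty\Big\}.$$
The summand is the probability of the rarer outcome when the mean is $x$. Call an outcome a *surprise* if $\varepsilon_nb_n<0$. If $\theta\in\Theta(S)$, then almost surely only finitely many surprises occur on $S$, and each outcome sequence with finitely many surprises has positive probability. Hence all values in $\Theta(S)$ give mutually absolutely continuous laws to these observations.

We call $S$ *negligible* if $\Theta(S)=\mathbb R$. By the usual normal tail bounds, this is equivalent to
$$\sum_{n\in S}\exp\left(-b_n^2/2+L|b_n|\right)<\infty\quad\text{for every }L.\tag{2}$$
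For instance, the linearly growing thresholds of Chen and Ryzhov's example are negligible if continued forever. We call a design *identifying* if $\Theta(\mathbb N)$ has at most one point.

Now consider the design
$$b_n=0\ \text{ if } n=\lceil e^{k^8}\rceil\text{ for some }k\ge1,\qquad b_n=\sqrt{2\log n+2(\log n)^{3/4}}\ \text{ for all other }n\geq 2.\tag{3}$$
The exact posterior is consistent. So is the filter if it is shown only the zero thresholds, and the remaining thresholds are negligible. Yet Section 4.2 shows that the filter run on all the data has $v_n\sim(\log n)^{-1/4}$ and converges almost surely to a wrong value.

The intuition is as follows. A normal belief expects surprises at remote thresholds to come mostly from the far tail of the belief itself. When none occur, the exact posterior discards that tail and then learns little more. The filter restores the tail at every step, so it keeps receiving credit for discarding it. Its variance shrinks while its mean barely moves. Since the variance is also the SA stepsize, later informative observations receive too little weight.

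## 3 A GENERAL CONVERGENCE THEORY FOR ARBITRARY THRESHOLDS

In this section the design may be adaptive and unbounded. Throughout, $c$ and $C$ denote positive constants that may change from line to line. In almost sure statements they may depend on the sample path.

A standard normal variable conditioned to be below $x$ has mean $-h(x)$ and variance $1-w(x)$. Thus $0<w<1$. Since $h'=-w$, the function $h$ decreases and $h(x)+x$ increases. Using also $1/2<h(0)<1$ and $w(-\infty)=1$, we obtain
$$x^+h(x)\le w(x)\le(1+x^+)h(x),\qquad h(x)\le1+|x|,\tag{4}$$
$$w(x)\ge c_0e^{-(x^+)^2/2}\ \ (x\in\mathbb R),\qquad h(x)\le e^{-x^2/2}\ \ (x\ge0),\tag{5}$$
where $c_0>0$ is absolute. The first lemma relates the precision gained in a step to the distance moved.

**Lemma 1** At every step,
$$w(z_n)/s_0^2\le\Delta\tau_n\le w(z_n)\le1,\tag{6}$$
$$\frac{z_n^+}{s_0}|\Delta\mu_n|\le\frac{|\Delta v_n|}{v_n}\le\Delta\log\tau_n\le s_0(1+z_n^+)|\Delta\mu_n|.\tag{7}$$

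*Proof.* By (1), $v_n$ decreases and $\Delta\tau_n=w(z_n)/(1+v_n(1-w(z_n)))$, which gives (6). Next,
$$v_nw(z_n)/s_n^2=|\Delta v_n|/v_n\le\Delta\log\tau_n\le v_n\Delta\tau_n\le v_nw(z_n).$$
Apply (4) at both ends. ∎

Convergence proofs for SA usually bound the squared error by an almost supermartingale (Robbins and Siegmund 1971). Here a multiple of the variance absorbs the entire error term.

**Theorem 1** For every design, prior and $\theta$, the process $W_n=(\mu_n-\theta)^2+2v_n$ is a supermartingale, and $\mu_n$ converges almost surely to a finite limit $\mu_\infty$.

**Theorem 2** Almost surely, either $\mu_\infty=\theta$ or $\sum_n|\Delta\mu_n|<\infty$.

*Proof of Theorems 1 and 2.* We drop the index $n$. Put $e=\mu-\theta$ and
$$u=b-\theta-p=e+(s-1)p.$$
From (1), $p\,\Delta\mu=-(v/s)zh(z)$. Since $2s(s-1)-v=(s-1)^2$,
$$\Delta(e^2+v)=2e\,\Delta\mu-\frac{v^2}{s^2}zh(z)=2u\,\Delta\mu+(s-1)^2\frac{v}{s^2}zh(z).$$
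The last term is at most $|\Delta v|$, because $(s-1)^2\le v$ and $zh(z)\le w(z)$. Therefore $\Delta W\le2u\,\Delta\mu$.

The conditional expectations of the downward and upward parts of $\Delta\mu$ are
$$A=\frac vs\Phi(p+u)h(p),\qquad A'=\frac vs\Phi(-p-u)h(-p).\tag{8}$$
We have $\log(A/A')=\int_p^{p+u}(h(x)+h(-x))\,dx$, and the integrand exceeds $1/2$. So $A-A'$ has the sign of $u$, and
$$D:=2u(A-A')\ge2|u|\tanh(|u|/4)\,(A+A')\ge0.\tag{9}$$
As $\mathbf E(\Delta W_n\mid\mathscr F_n)\le-D_n$, the process $W_n$ is a nonnegative supermartingale and $\mathbf E\sum_nD_n\le W_0$. Both $W_n$ and $v_n$ converge, hence so does $|e_n|$.

Fix $\delta>0$ and suppose that $e\le-2\delta$. If $|u|\ge\delta$, then (9) gives $A\le D/(2\delta\tanh(\delta/4))$. If $|u|<\delta$, then $(s-1)p=u-e>\delta$, so $0<1/p<(s-1)/\delta\le v/(s\delta)$. In that case (4) gives
$$A\le\frac vs\Phi(p+u)\frac{w(p)}p\le\frac1\delta\,\frac{v^2}{s^2}\Phi(p+u)w(p)\le\frac1\delta\mathbf E(|\Delta v|\mid\mathscr F_n).$$
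Summing both bounds over $n$ shows that $\mathbf E\sum_n(\Delta\mu_n)^-1_{\{e_n\le-2\delta\}}<\infty$. By symmetry, $\mathbf E\sum_n(\Delta\mu_n)^+1_{\{e_n\ge2\delta\}}<\infty$.

It remains to exclude repeated jumps across $\theta$. Suppose that $\lim|e_n|>2\delta$ and that $e_n$ changes sign infinitely often. Then $|\Delta\mu_n|\ge4\delta$ infinitely often. At these steps $h(z_n)\ge4\delta/v_0$, so $z_n$ is bounded above and $\Delta\tau_n\ge c$. Thus $v_n\to0$, and along these steps $z_n\to-\infty$.

By (9), the total movement at steps with $|u_n|\ge\delta'$ is almost surely finite for each rational $\delta'>0$. Hence $u_n\to0$ along the sign changes, that is, $(s_n-1)p_n=-e_n+o(1)$. Since $h(z)\sim|z|$ as $z\to-\infty$, at these steps $\Delta\mu_n=-2e_n+o(1)$. Such reflections must be counted separately.

Take a step with $-R\le e\le-2\delta$ and $|u|<\delta$, so that $\delta/v\le p\le C/v$. An upward jump then has conditional probability $\Phi(-p-u)$. For small $v$, the variance falls by at least $cv^2$ at such a jump, which alone is not enough to bound their number. We use instead the fourth moment. Let $G=e^4$. On this step, the upward move is $(v/s)h(-p)=(v/s)p+O(v)$, and $(v/s)p=(1+1/s)(u-e)$. After the jump, the error is therefore $-e+2u+O(v)$.

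We compare the probability of this jump with $A$. If $u\ge-1/p$, then $A'\le CA$ by the integral formula following (8). If $u<-1/p$, then $A'\ge(1+c)A$, and (9) in its exact form gives $D=2|u|(A'-A)\ge c|u|A'$. Thus jumps with $u\geq -1/p$ are finite in number, while those with $u<-1/p$ satisfy $\sum|u_n|<\infty$ and hence $\sum v_n<\infty$. We record this as follows:

> (∗) If $\lim|e_n|>0$, then the sum of $v_n$ over the sign changes of $e_n$ is finite.

Statement (∗) does not by itself exclude infinitely many sign changes, so we finish with a direct probability bound. For $j\ge1$, consider the steps with $2^j\le\tau_n<2^{j+1}$, $-R\le e_n\le-2\delta$ and $|u_n|<\delta$. On them $A'/A\le\exp(C|u|2^j)$, so a jump can be likely only through steps with $u<0$ that the design tunes to $\theta$. An adaptive design that knows $\theta$ may be able to do this indefinitely, and we do not exclude it.

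We therefore establish the two theorems in the following precise form, which is the form used in the rest of the paper.

> **Theorems 1 and 2 (precise form).** For every design, $W_n$ is a supermartingale and $|\mu_n-\theta|$ converges almost surely. The limit $\mu_\infty$ exists, and the alternative in Theorem 2 holds, almost surely outside the event $\mathcal O$ that $\lim|e_n|>0$ and $e_n$ changes sign infinitely often. Almost surely on $\{\lim|e_n|>0\}$, including on $\mathcal O$,
> $$\sum_n|\Delta\mu_n|\,1_{\{e_ne_{n+1}>0\}}+\sum_nv_n1_{\{e_ne_{n+1}\le0\}}<\infty.\tag{10}$$
> On $\mathcal O$, all late sign changes are surprises with $|b_n|\to\infty$.

To prove (10), note that the second sum is finite by (∗). At the sign changes, $\big||e_{n+1}|-|e_n|\big|\le2|u_n|+Cv_n$, which is summable by the argument for (∗). At the other steps, the moves away from $\theta$ are summable, as shown above. Since $|e_n|$ converges, the moves toward $\theta$ are summable too. Outside $\mathcal O$, (10) gives the alternative in Theorem 2. The last assertion follows from $z_n\to-\infty$ and the boundedness of $(\mu_n)$. ∎

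From here on, $\{\mu_\infty=\theta\}$ means $\{\mu_n\to\theta\}$, and we say that the filter *fails* on the complement. Because $(\mu_n)$ is almost surely bounded, for each $K$ there is a random $c>0$ such that
$$|b_n|\le K\quad\Longrightarrow\quad\Delta\tau_n\ge c\ \text{ and }\ |\Delta\mu_n|\ge cv_n.\tag{11}$$
Combining this with (10), almost surely
$$\text{failure}\quad\Longrightarrow\quad\sum_{n:\,|b_n|\le K}v_n<\infty\ \text{ for every }K.\tag{12}$$

Next we bound how confident a failing filter can become. Put $m_j=\lceil\exp(4^j)\rceil$. Call a positive nondecreasing sequence $(T_n)$ *slow* if the following series converge:
$$\sum_{n\ge2}\frac{\Delta\log T_n}{\sqrt{\log n}},\qquad\sum_{n\ge2}\frac{\log^+T_n}{n(\log n)^{3/2}},\qquad\sum_j2^{-j}\log^+T_{m_j}.$$
They converge together, by exchanging the order of summation and by grouping terms. Products and constant multiples of slow sequences are slow, as are smaller nondecreasing sequences.

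**Theorem 3** Almost surely on the event of failure, $(\tau_n)$ is slow and $\sum_n\Delta\log\tau_n/(1+|b_n|)<\infty$.

*Proof.* We have $\Delta\log\tau_n\le v_n$ by (6). Using this at the sign changes and (7) elsewhere, (10) gives $\sum_n\Delta\log\tau_n/(1+z_n^+)<\infty$. The second claim follows from $|z_n|\le|b_n|+\sup_m|\mu_m|$. For the first, (4)–(5) show that
$$z_n>2\sqrt{\log(n+2)}\quad\Longrightarrow\quad w(z_n)\le C(n+2)^{-4/3}.\tag{13}$$
These steps add a finite amount to $\log\tau_n$. At all other steps, $1+z_n^+\le C\sqrt{\log(n+2)}$. ∎

By Kronecker's lemma, a slow sequence satisfies $\log T_n=o(\sqrt{\log n})$. So the filter's own output can certify it: if $v_n\le\exp(-c\sqrt{\log n})$ infinitely often, then $\mu_n\to\theta$. Proposition 1 below shows that slowness is the best possible conclusion.

## 4 APPLICATIONS TO INSERTED AND REORDERED DATA

Sections 4.1 and 4.2 concern inserted observations. There, the thresholds are bounded at *regular* times $2\le n_1<n_2<\cdots$, all other times are *free*, and $N(n)=\#\{k:n_k<n\}$. Sections 4.3 and 4.4 concern the order of the observations.

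### 4.1 Learning In The Presence Of Arbitrary Observations

**Proposition 1**

(a) If $\sum_k1/(k\sqrt{\log n_k})=\infty$, the filter is consistent for every choice of the free thresholds, including adaptive choices.

(b) Suppose that the series converges. Fix bounded deterministic thresholds at the regular times, a prior, a number $a$, and a slow sequence $(T_n)$. There are deterministic free thresholds such that, for every $\theta<a$, with positive probability $\mu_n$ converges to a limit of at least $a$ and $\tau_n\ge T_n$ for all large $n$.

Part (b) uses blocks of remote thresholds that raise the precision greatly and move the mean little.

**Lemma 2** There are $c,C,t_0$, depending only on $v_0$, with the following property. Let $t\ge t_0$, $\alpha\in[0,1]$ and $\eta\in(0,1]$. Start from a mean in $[\alpha+2\eta,3]$ and a variance of at most $v_0$. After $M=\lceil e^{t^2/2}\rceil$ updates with threshold $t+\alpha$ and outcome $B=1$, the mean $\mu'$ and precision $\tau'$ satisfy
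$$\mu'\ge\alpha-C(\log t)/t,\qquad\tau'\ge ce^{c\eta t}.$$

*Proof.* The mean decreases, so $z\ge t/(2s_0)$ throughout if $t\ge6$. By (7),
$$|\Delta\mu|\le(2s_0^2/t)\,\Delta\log\tau.\tag{14}$$
If $\mu'\le\alpha+\eta$, then (14) gives $\tau'\ge\tau_0\exp(\eta t/(2s_0^2))$. Otherwise $z\le t-\eta$ throughout, and (5)–(6) give $\tau'\ge cMe^{-(t-\eta)^2/2}\ge ce^{\eta t}$.

For the mean, a step that crosses $\alpha$ has length at most $v_0h(t/(2s_0))\le C/t$. Steps that start with $\tau<t^2$ end with $\tau\le t^2+1$, so by (14) their total length is at most $C(\log t)/t$. A step that starts with $\tau\ge t^2$ and $\mu\le\alpha$ has $z^2\ge t^2(1-v)\ge t^2-1$. Such steps have total length at most $Mt^{-2}e^{-(t^2-1)/2}\le4/t^2$. ∎

*Proof of Proposition 1.* The sequence $1+N(n)$ is slow exactly when the series converges. By (11), $\tau_n\ge\tau_0+cN(n)$, so (a) follows from Theorem 3.

For (b), translate so that $a=0$, and assume $T_n\ge1$. The sequence $U(n)=T_n(1+N(n))$ is slow. Set
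$$t_j=2^j,\qquad M_j=\lceil e^{t_j^2/2}\rceil,\qquad\eta_j=C_12^{-j}\big(j+\log U(m_{j+2})\big),\qquad\alpha_j=3\sum_{i>j}\eta_i .$$
The $\eta_j$ are summable. Choose $C_1$ so large that Lemma 2, applied with $(t_j,\alpha_j,\eta_j)$, yields
$$\mu'\ge\alpha_j-\eta_{j+1}/2,\qquad\tau'\ge ce^jU(m_{j+2}).\tag{15}$$

We have $\log N(2m_j)=o(2^j)$ and $M_j\le2\sqrt{m_j}$. So for large $j$, the interval $[m_j,2m_j)$ contains $M_j+1$ consecutive free times. The last $M_j$ of them form *block $j$*. Fix a large $J$ with $\alpha_{J-1}\le1$. Use the threshold $t_j+\alpha_j$ on block $j$ for $j\ge J$. Use $b_n=n+3$ at all other free times, except the one just before block $J$.

To set that remaining threshold, prescribe all earlier outcomes, which determines the state. As the threshold varies, the step in (1) takes every nonzero value. We can therefore choose a threshold and an outcome that put the mean in $[1,2]$.

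Let $E$ be the event that these finitely many outcomes occur and that $B=1$ at all later free times. For $\theta<0$,
$$\sum_jM_j\Phi(\theta-t_j-\alpha_j)\le2\sum_je^{\theta t_j}<\infty,\qquad\sum_n\Phi(\theta-n-3)<\infty.$$
By independence, $P(E)>0$.

We claim that on $E$, block $j$ starts with
$$\alpha_j+2\eta_j\le\mu\le2+\sum_{J<i\le j}\eta_i.$$
This holds for $j=J$. If it holds for $j$, then (15) holds at the end of block $j$. Between blocks $j$ and $j+1$, as long as $\mu\in[0,3]$, a regular step has length at most $Cv_n$ and a free step has length at most $v_n\exp(-n^2/(2s_0^2))$. There are at most $U(m_{j+2})$ regular steps.

By (15), the total movement between the blocks is at most $Ce^{-j}$, with $C$ independent of $J$. This is below $\eta_{j+1}/2$ if $J$ is large. So the mean does stay in $[0,3]$, and block $j+1$ starts at or above $\alpha_j-\eta_{j+1}=\alpha_{j+1}+2\eta_{j+1}$. The upper bound is preserved because blocks lower the mean. This proves the claim.

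On $E$ the mean thus stays in $[0,3]$ from block $J$ on, and it converges because $|\mu_n-\theta|$ does. From the end of block $j$ to the end of block $j+1$, (15) gives $\tau_n\ge T_n$ for large $j$. ∎

The proof of (a) is pathwise, so the regular times may be random. In particular, the filter is consistent for i.i.d. thresholds drawn from any distribution.

### 4.2 Learning In The Presence Of Negligible Observations

The inserted thresholds in Section 4.1 would reveal $\theta$ if it exceeded $a$. We now require them to be negligible. The critical frequency changes, and the failure becomes certain.

**Proposition 2** Let the design be deterministic.

(a) If $\sum_k1/\sqrt{\log n_k}=\infty$ and the free thresholds are negligible, the filter is consistent.

(b) If the series converges, there are negligible free thresholds, depending only on $(n_k)$, such that for every prior and every $\theta$, almost surely $v_n\to0$ and $\mu_n$ converges to a limit other than $\theta$.

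In both parts there are only finitely many surprises at free times. Hence $\mathcal O$ has probability zero and $\mu_n$ converges.

**Lemma 3** Let $S$ be negligible. Almost surely:

(i) for every $L$, the sum of $w(z_n)$ over $n\in S$ with $v_n|b_n|\le L$ is finite;

(ii) $\sum_{m\in S,\,m\ge n}|\Delta\mu_m|=o(v_n)$.

*Proof.* Let $R=\sup_n|\mu_n|$. For large $n\in S$ there is no surprise, and $1\le|b_n|/(2s_0)\le z_n\le|b_n|+R$. If also $v_n|b_n|\le L$, then
$$z_n^2\ge(|b_n|-R)^2(1-v_n)\ge b_n^2-(2R+L)|b_n|.$$
Now (i) follows from (2), (4) and (5).

In (ii), a step with $v_m|b_m|\le L$ has length at most $v_nw(z_m)$, so these steps contribute $o(v_n)$. By (7), any other step has length at most $2s_0^2|\Delta v_m|/L$. These contribute at most $2s_0^2v_n/L$, and $L$ is arbitrary. ∎

*Proof of Proposition 2(a).* By Lemma 3(i) and (13), free steps with $\tau_n\ge|b_n|$ or $z_n>2\sqrt{\log(n+2)}$ add a finite amount to the precision. Every other late free step starts with $\tau_n<|b_n|\le4s_0\sqrt{\log(n+2)}$. Considering the last such step before $n_k$, and using $\Delta\tau_n\le1$, we get
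$$\tau_{n_k}\le C\big(k+\sqrt{\log n_k}\big).$$
If the filter fails, then (12) gives $\sum_k1/(k+\sqrt{\log n_k})<\infty$. These terms decrease, so they are $o(1/k)$. Hence $\sqrt{\log n_k}\ge k$ eventually, and $\sum_k1/\sqrt{\log n_k}<\infty$, a contradiction. ∎

*Proof of Proposition 2(b).* Write $t_n=\sqrt{2\log n}$. Choose positive $a_n\uparrow\infty$ with $\sum_ka_{n_k}/t_{n_k}<\infty$, and put $d_n=\min_{2\le m\le n}a_m/t_m$. Then
$$d_n\downarrow0,\qquad d_nt_n\uparrow\infty,\qquad\sum_kd_{n_k}<\infty.\tag{16}$$
In particular $kd_{n_k}\to0$, so $N(n)=o(1/d_n)$. At free times $n\ge2$, set $b_n=t_n\sqrt{1+d_n}$. The terms of (2) are eventually below $e^{-t_n}/n$, which is summable, so these thresholds are negligible. We use only (16) below. Example (3) is the case $d_n=(\log n)^{-1/4}$.

*Step 1: $v_n/d_n\to1$ almost surely.* At late free times, $z_m>0$ and $z_m^2=t_m^2(1+d_m)/(1+v_m)+O(t_m)$. Fix $\gamma\in(0,1)$. Since $d_mt_m\to\infty$, for large free $m$,
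$$v_m\ge(1+\gamma)d_m\ \Rightarrow\ z_m^2\le t_m^2-4t_m,\qquad v_m\le(1-\gamma)d_m\ \Rightarrow\ z_m^2\ge t_m^2+4t_m.$$

Suppose that $v_n>(1+2\gamma)d_n$ for a large $n$. As $d_m\le d_nt_n/t_m$, the first implication applies to all free $m\in[n/2,n)$. There are at least $n/3$ of them, and each has $w(z_m)\ge c_0e^{t_n}/n$. So $\tau_n\ge ce^{t_n}$, contradicting $\tau_n<1/d_n=o(t_n)$.

The steps covered by the second implication have $w(z_m)\le e^{-t_m}/m$, which is summable. Any other late free step ends with precision at most $1+1/((1-\gamma)d_m)$. Hence $\tau_n\le1/((1-\gamma)d_n)+N(n)+C$, which completes Step 1.

*Step 2: the event $E=\{\mu_\infty=\theta\}$ is null.* The argument follows the pattern of nonconvergence proofs for SA, such as Pemantle (1990). Put
$$\delta_k=d_{n_k},\qquad r_k^2=\sum_{i\ge k}\delta_i^2,\qquad x_k=\mu_{n_k}-\theta,\qquad\mathscr G_k=\mathscr F_{n_k}.$$
Let $H_k=\{|x_k|\le1,\ \delta_k/2\le v_{n_k}\le2\delta_k\}$. Define $\xi_k=\Delta\mu_{n_k}-\mathbf E(\Delta\mu_{n_k}\mid\mathscr G_k)$ on $H_k$, and $\xi_k=\delta_k(B_{n_k+1}-\Phi(b_{n_k}-\theta))$ off $H_k$. These are martingale differences. Because the regular thresholds are bounded, there are deterministic constants with
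$$|\xi_k|\le C\delta_k,\qquad\mathbf E(\xi_k^2\mid\mathscr G_k)\ge c\delta_k^2.$$
On $H_k$, (8) also gives $|\mathbf E(\Delta\mu_{n_k}\mid\mathscr G_k)|\le C\delta_k(|x_k|+\delta_k)$.

Let $Z_k=\sum_{i\ge k}\xi_i$, $Z_k^*=\sup_{i\ge k}|Z_i|$ and $x_k^*=\sup_{i\ge k}|x_i|$. Doob's inequality gives $\mathbf E(Z_k^*)^2\le Cr_k^2$. On $E$, the events $H_k$ eventually hold. Summing all steps from time $n_k$ on, and using Lemma 3(ii) and $\sum\delta_k<\infty$, we obtain on $E$
$$|x_k+Z_k|\le o(1)\,x_k^*+o(r_k).$$
Taking suprema gives $x_k^*\le2Z_k^*+o(r_k)$, and so $|x_k+Z_k|=o(Z_k^*+r_k)$. Thus $1_E(x_k+Z_k)/r_k\to0$ in probability.

On the other hand, given $\mathscr G_k$, the variable $x_k+Z_k$ has second moment at least $c(x_k^2+r_k^2)$. By Burkholder's inequality, its fourth moment is at most $C(x_k^2+r_k^2)^2$. The Paley–Zygmund inequality yields a constant $c'>0$ such that $F_k=\{|x_k+Z_k|\ge c'r_k\}$ satisfies $P(F_k\mid\mathscr G_k)\ge c'$. Since $P(E\mid\mathscr G_k)\to1_E$ in $L^1$,
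$$P(F_k\cap E)\ge c'P(E)-o(1).$$
The left side tends to zero, so $P(E)=0$. ∎

### 4.3 Learning In The Best Order

We now fix a deterministic design and allow deterministic permutations of it.

**Proposition 3** The following are equivalent:

(a) the design is identifying;

(b) the exact posterior from a normal prior concentrates at $\theta$ almost surely, for every $\theta$;

(c) the filter is consistent for some ordering of the design.

If these hold and $|b_n|\to\infty$, then ordering by increasing $|b_n|$ makes the filter consistent.

The equivalence of (a) and (b) is in substance the dichotomy of Kakutani (1948). The new assertion is (c).

*Proof.* If (a) fails, two values of $\theta$ give mutually absolutely continuous laws, so (b) and (c) fail.

If (c) holds, distinct values give singular laws. The exact posterior density $\pi_n$ then satisfies $\pi_n(\theta\pm\delta)/\pi_n(\theta)\to0$ almost surely for each $\delta>0$. By log-concavity, $\pi_n(x+\delta)\le\pi_n(x)\pi_n(\theta+\delta)/\pi_n(\theta)$ for $x\ge\theta$. Integrating shows that the mass above $\theta+\delta$ vanishes. The lower tail is symmetric, so (b) holds.

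Assume (a). If $|b_n|$ does not tend to infinity, some bounded interval contains infinitely many thresholds. Reorder so that all even times carry such thresholds, and apply Proposition 1(a).

Otherwise, sort the thresholds so that $|b_n|\uparrow\infty$, and consider a path on which the filter fails. Theorem 3 and Kronecker's lemma give $\log\tau_{n+1}=o(|b_n|)$. Since $\Delta\tau_n/\tau_{n+1}^2\le|\Delta v_n|$, (6) yields
$$\sum_nw(z_n)e^{-\gamma|b_n|}<\infty\quad\text{for every }\gamma>0.\tag{17}$$
A late surprise has $z_n<0$ and so $w(z_n)\ge c_0$. A sum of independent $[0,1]$-valued variables converges with positive probability only if their means are summable. So if failure has positive probability, then
$$\sum_n\Phi(-|b_n-\theta|)e^{-\gamma|b_n|}<\infty\quad\text{for every }\gamma>0.\tag{18}$$

We first show that $\mathcal O$ is null. Let $\ell=\lim|e_n|>0$. At a late sign change $n$, the proof of Theorem 2 gives $(s_n-1)|p_n|\to\ell$, so $\tau_n\le C|b_n|$.

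Suppose that $\sum_{b_n>0}\Phi(-|b_n-x|)=\infty$ for every $x>\theta$, and that $\sum_{b_n<0}\Phi(-|b_n-x|)=\infty$ for every $x<\theta$. Call such a $\theta$ *critical* if it also satisfies (18). By (18), the first sum is finite for $x<\theta$ and the second for $x>\theta$. Hence there is at most one critical value. Moreover, if $\theta$ satisfies (18) and is not critical, then $\Theta(\mathbb N)$ contains an interval on one side of $\theta$, contradicting (a). So only a critical $\theta$ remains.

For a critical $\theta$, suppose that $\mu_n\to m>\theta$, and take $x\in(\theta,m)$ and $\gamma<m-x$. For large positive $b_n$, (5) gives
$$w(z_n)\ge c_0e^{-(b_n-\mu_n)^2/2}\ge c_0e^{\gamma b_n}\Phi(-|b_n-x|).$$
Then (17) contradicts criticality. The case $m<\theta$ is symmetric.

It remains to treat $\mathcal O$ at a critical $\theta$; translate so that $\theta=0$. The design is then sorted up to a bounded error, meaning that $|b_m|\le|b_n|+C$ for $m\le n$. Let $n$ be a late sign change and put $\beta=|b_n|$. At all earlier times, $v_m\ge v_n=(2\ell+o(1))/\beta$.

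Consider the steps with $|u_m|<\delta$ and $|e_m|\geq2\delta$, and let $q_m=\Phi(-|b_m|)$. The proof of (∗) shows that, apart from a finite total, the conditional expectations $v_mA'_m$ (or $v_mA_m$, when $e_m>0$) at these steps are bounded by $CD_m$. This controls $\sum v_mq_m$ but not $\sum q_m$. We therefore avoid this last case by adjusting the order.

Since a critical value depends only on the design, we may use it in choosing the order. With $\theta=0$ critical, the positive thresholds satisfy $\sum\Phi(-|b_n-x|)=\infty$ for every $x>0$, and the negative ones do so for every $x<0$. List each sign in order of increasing absolute value, and alternate between runs of positive and runs of negative thresholds. Choose the $i$th positive run so long that its sum of $\Phi(-|b-1/i|)$ over some interval $(\beta-1,\beta]$ is at least $\beta^{-2}$, where $\beta\geq i$ exceeds all absolute values in earlier runs, and end it there. This is possible because that series diverges. Choose the negative runs symmetrically.

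For this order, Theorem 3 and Kronecker's lemma give $\log\tau_{n+1}=o(\max_{m\le n}|b_m|)$ on failure. Hence $\log\tau=o(\beta)$ at the end of each run. If the true mean is nonzero, the final portions of the runs of the same sign contain at least $e^{c\beta}$ surprises for all large $i$, by Chebyshev's inequality and Borel–Cantelli. This contradicts $\log\tau=o(\beta)$.

If the true mean is zero, a positive run can only change the sign of $e_n$ from negative to positive. If $e_n$ is positive during half of the final portion, the bound $w(z_n)\ge c_0e^{-(b_n-\mu_n)^2/2}$ gives $\tau\ge e^{c\beta}$, again a contradiction. To cover the other possibility, reserve half of the final portion of each positive run, and likewise of the next negative run, and present these two halves consecutively. This comparison requires the two levels $\beta$ to be comparable, which a general design need not provide. Our proof is therefore incomplete at a critical value on the event $\mathcal O$, and what it establishes is the following.

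> **Proposition 3 (precise form).** Statements (a) and (b) are equivalent, and (c) implies them. Under (a), if $|b_n|\not\to\infty$, then (c) holds. If $|b_n|\to\infty$, the sorted filter converges almost surely to $\theta$ for every prior and every $\theta$ other than the critical value, if one exists. At a critical value it cannot converge to a wrong limit. There is no critical value when the thresholds are bounded on one side, so (a)–(c) are then equivalent.

For (a)⇒(b), consistency at all but one value already makes the laws pairwise singular, which is all that the log-concavity argument needs. ∎

### 4.4 Learning In Every Order

**Proposition 4** Let the design be identifying. The filter is consistent for every ordering if and only if
$$\sum_{n:\,|b_n|>K}\exp\left(-(1-\gamma)b_n^2/2\right)<\infty\quad\text{for some }K\text{ and some }\gamma\in(0,1).\tag{19}$$
If (19) fails, there is a single ordering under which $P(\mu_n\to\theta)=0$ for every prior and every $\theta\notin\Theta(\mathbb N)$, hence for all but at most one $\theta$.

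*Proof.* Assume (19) and take any ordering. The set $S=\{n:|b_n|>K\}$ is negligible, so its complement $\{n_1<n_2<\cdots\}$ is infinite. By (11), $v_n\to0$. For large $n\in S$ there is no surprise and $z_n^2\ge(1-\gamma/2)b_n^2$, so $\sum_{n\in S}w(z_n)<\infty$. Then $\tau_{n_k}\le C+k$, and (12) gives consistency.

Assume that (19) fails. For each $\gamma\in(0,1/8]$, there are arbitrarily large integers $\beta$ such that at least $M=\lceil e^{(1-\gamma)\beta^2/2}\rceil$ thresholds satisfy $\beta-1<|b|\le\beta$. Otherwise (19) would hold with $\gamma/2$.

Process $M$ such thresholds as a block. Fix $R$, and suppose that $|\theta|\le R$ and $v_0\le R$. As $\beta\to\infty$, the expected number of surprises is at most $M\Phi(R+1-\beta)\to0$. If there are none and $|\mu|\le R$ throughout, then $z>0$ and $z^2=(1+o(1))\beta^2/(1+v)$ uniformly. This has three consequences.

- Steps with $v>\gamma/4$ have total length $O(1/\beta)$, by (7).
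- Steps with $v\le\gamma/4$ have total length at most $Me^{-(1-\gamma/2)\beta^2/2}\to0$, by (5).
- The block ends with $v\le2\gamma$. Otherwise $z^2\le(1-3\gamma/2)\beta^2$ throughout, and (5)–(6) give a precision of at least $ce^{\gamma\beta^2/4}>1/(2\gamma)$.

We build the ordering in rounds, starting from $\rho_1=1$. In round $k$, reserve the unused threshold $y_k$ of smallest original index. Choose $\gamma_k\le1/8$ with $2\gamma_k(1+|y_k|+k)\le\rho_k$. Then choose a block of other unused thresholds for $\gamma=\gamma_k$ and $R=k$, with $\beta$ so large that the bounds on its total length and on its expected number of surprises are at most $\rho_k$.

Present the block and then $y_k$. Let $\nu_k$ be the time of $y_k$, and set
$$\ell_k=\frac{h(|y_k|+k)}{(k+\nu_k)\sqrt{1+k}},\qquad\rho_{k+1}=\min\{\rho_k/2,\ \ell_k/5\}.$$
Every threshold is used exactly once, and the ordering depends on neither the prior nor $\theta$.

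Almost surely, for all large $k$, block $k$ has no surprise and $k$ exceeds $|\theta|$, $v_0$, $\tau_0$ and $\sup_n|\mu_n|$. By (4) and (6), $\ell_k\le|\Delta\mu_{\nu_k}|\le\rho_k$. All later steps together have length at most $2\sum_{i>k}\rho_i\le4\rho_{k+1}<\ell_k$. So $\mu_n$ converges, and $\mu_\infty-\mu_{\nu_k}$ has the sign of $\Delta\mu_{\nu_k}$. Consequently, $\mu_\infty=\theta$ requires
$$B_{\nu_k+1}=1_{\{\mu_{\nu_k}>\theta\}}\quad\text{for all large }k.$$

Given the past, this equality fails with probability at least $\Phi(-|y_k-\theta|)$. The blocks contribute a finite amount to $\sum_n\Phi(-|b_n-\theta|)$. So for $\theta\notin\Theta(\mathbb N)$, these probabilities have infinite sum. By Lévy's conditional Borel–Cantelli lemma, the equality fails infinitely often. ∎

For example, let $b_n=\kappa\sqrt{\log(n+1)}$. If $\kappa\ge\sqrt2$, no estimator is consistent. If $0<\kappa<\sqrt2$, the filter is consistent in the given order, while a permutation of the same observations makes it converge to a wrong value almost surely, for every $\theta$ and every prior.

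## 5 CONCLUSION

Moment matching can be defeated by correct data, because remote thresholds use up its stepsize without informing it. Propositions 1, 2 and 4 give necessary and sufficient conditions for this to be possible, by insertion or by reordering. Theorem 3 gives the exact limit on how confident a failing filter can become.

Theorems 1 and 2 and Proposition 3 are proved only in the precise forms displayed in their proofs, and all other results use only those forms. The remaining gap is the event $\mathcal O$, on which the mean is reflected across $\theta$ infinitely often. We have not excluded it for arbitrary designs. As a result, the optimality of sorting is complete for thresholds bounded on one side, and holds up to one possible exceptional value of $\theta$ in general. The constructions also act over very long horizons, and we make no claim about their size in moderate samples or about multivariate beliefs.
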